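# Logit dynamics on roads with a capacity reserve: logarithmic mixing for one origin, polynomial lower bounds for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logit route choice by $N$ drivers on a fixed network with hard road capacities (the Nesterov–de Palma model). The noise level is fixed, and the demand can be routed with a capacity reserve proportional to $N$. If all trips have one origin, the mixing time is $O(\ln N)$ from every initial flow. The same holds for the logit version of the two-stage model, with no separation of time scales. The bound does not extend to two origins: for every $k$ we construct a network with $O(k)$ links and two origin-destination pairs on which the dynamic is irreducible and has mixing time $\Omega(N^{2^{k+1}-3})$. Nor does it extend to best response, which can need linear time with a single pair.

## 1 Introduction

Two standard models of traffic assignment are due to Beckmann [2] and to Nesterov and de Palma [3]. In the second one, called stable dynamics, a road keeps its free-flow time until it is full, and its capacity cannot be exceeded. It is a limit of the first.

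Gasnikova, Gasnikov, Kholodov and Zukhba [1] proposed to explain the equilibria of both models, and of the two-stage model, by logit and best-response population dynamics [4]. Their main theorem is formulated for Beckmann's model. It states that $N$ drivers come within $O(N^{-1/2})$ of the equilibrium in time proportional to $\ln N$. The argument uses the Gibbs form of the invariant measure and an estimate $N^{-1/2}$ for the Cheeger constant.

In this paper we ask how far this law extends to stable dynamics. We assume throughout that the demand can be served with a reserve of capacity.

The main results are Theorems 2.1 and 3.1. The first proves the $\ln N$ law for every network with one origin. The second shows that two origin-destination pairs can destroy it, although the chain is irreducible and no road need be congested at equilibrium. From a suitable initial flow the time is then at least a power of $N$, with an exponent exponential in the size of the network. We also show that the logit version of the two-stage model needs no separation of time scales (Theorem 4.1), and that best response can need linear time with one origin (Theorem 5.1).

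The closest earlier results are the following. Tanaka [7] proved cutoff at logarithmic time for parallel resources of equal capacity, chosen in proportion to their free places. Kleer [6] proved polynomial mixing for a logit dynamic with additional swaps on extension-parallel networks. Theorem 2.1 puts no restriction on the graph. The potential-barrier lower bounds in [5, 6] grow as the noise decreases, whereas Theorem 3.1 holds at any fixed noise, even with zero costs. Its barrier comes from entropy at the boundary of the state space. Power-law slowdown caused by a boundary was found by Fan, Kim and Yuan [8] for reaction networks, and the blocking of long routes by short ones is familiar from loss networks [9].

## 2 Stable dynamics. Problem statement and one origin

Let $G=(V,E)$ be a directed graph. A link $e$ has free-flow time $\bar t_e$ and capacity $\bar f_e\in\mathbb N\cup\{\infty\}$. A pair $w\in OD$ has integer demand $d_w$, and $N=\sum_w d_w$. Its set of routes $P_w$ consists of all simple paths joining the pair. Put
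$$P=\bigcup_wP_w,\qquad T_p=\sum_{e\in p}\bar t_e,\qquad f_e(x)=\sum_{p\ni e}x_p .$$
The feasible flows and the feasible integer flows are
$$K=\Big\{x\in\mathbb R_+^P:\ \sum_{p\in P_w}x_p=d_w,\ \ f_e(x)\le\bar f_e\Big\},\qquad \Omega=K\cap\mathbb Z^P .$$
A link has $\bar f_e-f_e(x)$ *free places*. The norm $\|\cdot\|$ is Euclidean.

**Equilibrium.** For a noise level $\gamma>0$ the stochastic equilibrium is
$$x^*=\arg\min_{u\in K/N}\Lambda(u),\qquad \Lambda(u)=\sum_p u_p\big(T_p/\gamma+\ln u_p\big).$$
The reserve assumption is Slater's condition with a fixed margin $\varepsilon>0$: there is $x^\circ\in K$ with
$$x^\circ_p\ge\varepsilon N\quad(p\in P),\qquad f_e(x^\circ)\le\bar f_e-\varepsilon N\quad(e\in E).\tag{S}$$

Below, $c$ and $C$ are positive constants that depend only on the graph, the OD pairs, $\bar t/\gamma$ and $\varepsilon$. "Bounded" means bounded by such a constant.

Under (S) the vector $x^*$ is positive, since $u\ln u$ has slope $-\infty$ at zero. Optimality in the direction $x^\circ/N-x^*$ gives $\sum_p(x_p^\circ/N)\ln x_p^*\ge-C$. All terms are nonpositive, so
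$$\min_p x_p^*\ge c.\tag{1}$$

**Logit dynamic.** Every driver has an independent Poisson clock of rate $\lambda$. For a driver on $p\in P_w$, a route $q\in P_w$ is *available* if every link of $q\setminus p$ has a free place. In particular $p$ is available. When her clock rings, she chooses an available route $q$ with probability proportional to $a_q=e^{-T_q/\gamma}$.

The available set depends only on the other drivers. Hence the process $x(t)$ is reversible with respect to
$$\pi(x)\propto\prod_p\frac{a_p^{x_p}}{x_p!},\qquad x\in\Omega.\tag{2}$$
This is the Gibbs measure of [1] in the limit of hard capacities. The dynamic is the corresponding limit of logit choice in which a driver evaluates each route with herself on it, the convention that makes reversibility exact [4]. We write $T_{mix}$ for the first time at which the law of $x(t)$ is within $1/4$ of $\pi$ in total variation for every $x(0)$.

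**Theorem 2.1.** *Suppose that all OD pairs have the same origin, or all have the same destination, and that (S) holds. Then for $N\ge C$ the logit dynamic is irreducible and $T_{mix}\le C\lambda^{-1}\ln N$. Moreover, for all $x(0)\in\Omega$, $\sigma\in(0,1/2)$ and $t\ge C\lambda^{-1}\ln N$,*
$$\mathbb P\left(\Big\|\frac{x(t)}N-x^*\Big\|\le C\sqrt{\frac{\ln\sigma^{-1}}N}\right)\ge1-\sigma .$$

*Proof.* Take $\lambda=1$ and $N$ large. Reversing all links if necessary, assume a common origin. Let $Q$ be the matrix of jump rates, and put
$$\mathcal E(g)=\frac12\sum_{x,y}\pi(x)Q(x,y)\big(g(x)-g(y)\big)^2,\qquad \operatorname{Ent}_\nu h=\nu(h\ln h)-\nu(h)\ln\nu(h).$$
A bound through Cheeger's inequality contains the term $\ln(1/\pi(x(0)))$, which can be of order $N$. We therefore prove the logarithmic Sobolev inequality
$$\operatorname{Ent}_\pi g^2\le C\,\mathcal E(g).\tag{3}$$
We use three published facts.

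- **(F1)** If a finite reversible chain satisfies $\operatorname{Ent}_\pi g^2\le A\mathcal E(g)$ for all $g$, then $|\mathbb P_x(x(t)=y)/\pi(y)-1|\le1/2$ for all $x,y$ and all $t\ge C_0A(1+\ln_+\ln\pi_{\min}^{-1})$. Here $C_0$ is absolute [10].
- **(F2)** If a probability measure $\nu$ on a convex body has density proportional to $e^{-F}$, with $\nabla^2F\succeq I/N$, then $\operatorname{Ent}_\nu g^2\le2N\nu(\|\nabla g\|^2)$ for Lipschitz $g$. This is the Bakry–Émery criterion; see [11].
- **(F3)** Rothaus's lemma: $\operatorname{Ent}_\pi g^2\le\operatorname{Ent}_\pi(g-\pi g)^2+2\operatorname{Var}_\pi g$ [12, Lemma 5.1.4].

**Step 1. One origin excludes gridlock.** Fix $x\in K$ and $\eta>0$. Call a route *heavy* if $x_p\ge\eta N$. Let $O$ be the smallest set of links with the following two properties.

- It contains every link with at least $\eta N$ free places.
- If $p$ is heavy, $q$ serves the same pair and $q\setminus p\subseteq O$, then $p\setminus q\subseteq O$.

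Call $x$ *$\eta$-free* if $O=E$. The set $E\setminus O$ plays the role of a siphon in a reaction network [13]. We show that every $x\in K$ is $\eta$-free for $\eta=\varepsilon/(|P||E|+1)$, by a cut argument in the manner of Ford and Fulkerson.

Let $R$ be the set of vertices reachable from the origin along links of $O$. Let $E^+$ be the set of links leaving $R$. It is disjoint from $O$.

No heavy route $p$ leaves $R$ and returns to it. Otherwise let $v$ be its last vertex in $R$, and replace the part of $p$ before $v$ by a simple path in $O$. That path stays in $R$, so we obtain a simple route $q$ with $q\setminus p\subseteq O$. The first link of $p$ leaving $R$ lies in $p\setminus q$, hence in $O$, a contradiction.

Let $d^+$ be the total demand with destination outside $R$. A heavy route uses one link of $E^+$ if it ends outside $R$, and none otherwise. Thus
$$\sum_{e\in E^+}f_e(x)\le d^++|P||E|\eta N=d^++(\varepsilon-\eta)N.$$
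On the other hand $\sum_{e\in E^+}f_e(x^\circ)\ge d^+$, and each $e\in E^+$ satisfies
$$f_e(x)>\bar f_e-\eta N\ge f_e(x^\circ)+(\varepsilon-\eta)N.$$
Hence $E^+$ is empty.

It follows that every pair has a route contained in $O$, and so every heavy route is contained in $O$. A link on no heavy route has at least $(\varepsilon-|P|\eta)N\ge\eta N$ free places. So $O=E$. The common origin is not used again.

**Step 2. Nearby flows are well connected.** Call a feasible move $x\to y$ of one driver from $p$ to $q$ *easy* if $x_p\ge\eta N/2$. For such a move
$$Q(x,y)\ge cN,\qquad \frac{\pi(y)}{\pi(x)}=\frac{a_qx_p}{a_p(x_q+1)}\ge\frac{cN}{x_q+1}\ge c.\tag{4}$$

Given $x\in\Omega$, let $(p_1,q_1),\dots,(p_r,q_r)$, $r\le|E|$, be pairs that successively enlarge the set in Step 1 until it equals $E$. Fix an integer $L\ge1$. For $i=1,\dots,r$ move $2^{r-i}L$ drivers from $p_i$ to $q_i$.

A link added to the set at stage $i$ receives no driver up to that stage. It gains $2^{r-i}L$ free places at that stage and loses at most $(2^{r-i}-1)L$ later. The other links start with at least $\eta N$ free places. So all these moves are feasible and easy, and at the end every link has at least $L$ free places. The same moves have these properties from any $y\in\Omega$ at bounded distance from $x$.

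Let $\|x-y\|\le D$, and take a bounded $L\ge\|x-y\|_1$. These moves lead to flows $x',y'$ with $x'-y'=x-y$. For each $w$ let $p_w$ be a route of $P_w$ most used in $x$. It carries at least $d_w/|P_w|\ge\varepsilon N$ drivers. Moving drivers out of the routes $p_w$, raise every other coordinate to $\max(x'_q,y'_q)$. From either $x'$ or $y'$ this takes at most $L$ easy moves, and the resulting flow is the same.

We have joined $x$ and $y$ by a path of bounded length. By (4) and reversibility, each of its edges $(z,z')$ satisfies $\pi(z)Q(z,z')\ge cN\min(\pi(x),\pi(y))$. An edge is used only by pairs at bounded distance from it. The Cauchy–Schwarz inequality gives, for each fixed $D$,
$$N\sum_{\|x-y\|\le D}\min\big(\pi(x),\pi(y)\big)\big(g(x)-g(y)\big)^2\le C_D\,\mathcal E(g).\tag{5}$$

**Step 3. Flows with a nearly empty route.** Let $\delta<\varepsilon/4$, and suppose that $x_q<2\delta N$ for some $q\in P_w$. Apply the moves of Step 2 with $L=1$, and then move one driver from $p_w$ to $q$. Call the result $Ux$.

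We have $\|Ux-x\|\le D_0$, so every flow has at most $m$ preimages under $U$. By (4), $\pi(Ux)\ge(c/\delta)\pi(x)$ for large $N$. The constants $D_0$, $m$ and $c$ do not depend on $\delta$. Fix $\delta$ smaller than the bound in (1), and so small that
$$\pi(Ux)\ge4m\,\pi(x)\qquad\text{whenever }\min_px_p<2\delta N.\tag{6}$$

Put $B=\{x\in\Omega:\min_px_p<\delta N+D_0\}$. Starting in $B$, we can apply (6) $n=\lfloor\delta N/D_0\rfloor$ times. Since $U^n$ is at most $m^n$-to-one,
$$\pi(B)\le4^{-n}\le e^{-c_1N}\tag{7}$$
for some constant $c_1>0$.

Let $K'=\{u\in K:\min_pu_p\ge\delta N\}$ and $\Omega'=K'\cap\mathbb Z^P$. Let $\pi'$ be $\pi$ conditioned on $\Omega'$. By (7), $\pi'\le2\pi$.

**Step 4. The inequality on $\Omega'$.** We work in the affine space given by the demands. The set $K'$ has diameter at most $2N$ and contains a ball of radius $cN$ around $x^\circ$. By convexity, for $u\in K'$ and $r\le N$, the part of $K'$ within distance $r$ of $u$ contains a ball of radius $cr$. Consequently:

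- every point of $K'$ is within a bounded distance $D_1$ of $\Omega'$;
- for $x\in\Omega'$, the disjoint sets $K'_x=\{u\in K':\|u-x\|\le1/4\}$ have volume at least $c$.

The function $F(u)=N\Lambda(u/N)$ is $C$-Lipschitz on $K'$, and $\nabla^2F=\operatorname{diag}(1/u_p)\succeq I/N$. By Stirling's formula, $\pi'(x)$ is proportional to $e^{-F(x)}$ up to bounded factors. Let $\nu$ be the probability measure on $K'$ with density proportional to $e^{-F}$. The two properties above show that the normalising constants are comparable. So the density of $\nu$ at $u$ is comparable to $\pi'(x)$ whenever $\|u-x\|$ is bounded.

Extend a function $g$ from $\Omega'$ to $K'$ by
$$\tilde g(u)=\frac{\sum_{x\in\Omega'}\phi_x(u)g(x)}{\sum_{x\in\Omega'}\phi_x(u)},\qquad \phi_x(u)=\Big(\operatorname{dist}(u,\Omega')+\frac12-\|u-x\|\Big)_+ .$$
The denominator is at least $1/2$, each $\phi_x$ is 2-Lipschitz, and $\tilde g=g(x)$ on $K'_x$. Therefore, almost everywhere,
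$$\|\nabla\tilde g(u)\|^2\le C\sum_{x,y}\big(g(x)-g(y)\big)^2,$$
where $x$ and $y$ range over the points of $\Omega'$ within distance $D_1+1$ of $u$.

The integrand in the identity $\operatorname{Ent}_\nu h=\inf_{b>0}\nu\big(h\ln(h/b)-h+b\big)$ is nonnegative. Restricting the integral to the sets $K'_x$, as in the Holley–Stroock argument, gives $\operatorname{Ent}_{\pi'}g^2\le C\operatorname{Ent}_\nu\tilde g^2$. Now (F2) and (5) give
$$\operatorname{Ent}_{\pi'}g^2\le C\mathcal E(g),\qquad \operatorname{Var}_{\pi'}g\le C\mathcal E(g).\tag{8}$$
The second inequality follows by applying the first to $1+\theta g$ and letting $\theta\to0$.

**Step 5. The inequality on $\Omega$.** Put $X=\sum_{x\notin\Omega'}\pi(x)g(x)^2$. For $x\notin\Omega'$ we have $Ux\in B$ and
$$g(x)^2\le2\big(g(x)-g(Ux)\big)^2+2g(Ux)^2.$$
Summing, and using (5) and (6),
$$X\le\frac CN\mathcal E(g)+\frac12\pi(g^2\mathbf 1_B)\le\frac CN\mathcal E(g)+\frac12X+\frac12\pi'(g^2\mathbf 1_B).$$
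Apply the entropy inequality $\pi'(g^2h)\le\operatorname{Ent}_{\pi'}g^2+\pi'(g^2)\ln\pi'(e^h)$ to $h=c_1N\mathbf 1_B$. By (7), $\pi'(e^h)\le3$. With (8) we obtain
$$NX\le C\big(\mathcal E(g)+\pi'(g^2)\big).\tag{9}$$
Applying (8) and (9) to $g-\pi'g$ shows that $\operatorname{Var}_\pi g\le C\mathcal E(g)$.

Next let $b=\pi(g^2)>0$, and split $\operatorname{Ent}_\pi g^2=\pi\big(g^2\ln(g^2/b)\big)$ into two parts. Since $b\ge\pi'(g^2)/2$, the part on $\Omega'$ is at most $\operatorname{Ent}_{\pi'}g^2+\pi'(g^2)\ln2$. By (2), $\pi_{\min}\ge e^{-CN}$. So $g^2/b\le e^{CN}$, and the other part is at most $CNX$. Hence
$$\operatorname{Ent}_\pi g^2\le C\big(\mathcal E(g)+\pi(g^2)\big).$$
Apply this to $g-\pi g$, and use the variance bound and (F3). This proves (3). Irreducibility follows, and (F1) gives the bound on $T_{mix}$.

**Step 6. Concentration.** By the choice of $\delta$, $Nx^*\in K'$. For $x\in\Omega'$ let $y(x)$ be a point of $\Omega'$ nearest to $(x+Nx^*)/2$. Strong convexity and the minimality of $x^*$ give
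$$F(y(x))\le F(x)-\frac{\|x-Nx^*\|^2}{8N}+C.$$
Every point has a bounded number of preimages under $y$. Therefore
$$\sum_{x\in\Omega'}\pi(x)\exp\big(\|x-Nx^*\|^2/(8N)\big)\le C.$$
Outside $\Omega'$ use (7) and $\|x-Nx^*\|\le2N$. We get $\pi\big(\exp(c\|x-Nx^*\|^2/N)\big)\le C$. By (F1), the law of $x(t)$ is at most $3\pi/2$ for $t\ge C\ln N$. Markov's inequality completes the proof. ∎

The order $\ln N$ is attained already by two identical parallel links of infinite capacity, which form the Ehrenfest urn.

Note that the proof also describes the case of many origins when the data are exactly proportional to $N$. Let $d/N$ and $\bar f/N$ be fixed, rational where finite, and satisfy (S). There are two cases.

- Every point of $K$ is $\eta$-free for some $\eta>0$. By compactness one $\eta$ serves all points, and Steps 2–6 give the conclusion of Theorem 2.1.
- Some point has $O\ne E$ for all small $\eta$. This depends only on which routes are used and which links are full, so for infinitely many $N$ the point can be taken in $\Omega$. Start there. By induction on the moves, every driver's route agrees with her initial route outside $O$. The links outside $O$ stay full forever, and by (S) the chain is reducible for large $N$.

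The next section shows what can happen between these cases.

## 3 Two origin-destination pairs

**Theorem 3.1.** *Let $k\ge1$ and $\kappa=2^{k+1}-2$. There are an acyclic network with $O(k)$ links and two OD pairs, and a number $\varepsilon>0$, with the following property. Fix any free-flow times and any $\gamma>0$. For all integers $s\ge1$ and $M\ge\max(C,2^{k+2}s)$ there are capacities in $\{M,\infty\}$ and demands with $N=(k+3)M-s$ such that:*

1. *(S) holds and the logit dynamic is irreducible;*
2. *for some $x(0)\in\Omega$, with probability at least $3/4$,*
$$\Big\|\frac{x(t)}N-x^*\Big\|\ge c\qquad\text{for all }\ t\le t_N:=\frac c{\lambda N}\Big(\frac Ns\Big)^{\kappa};$$
3. *$T_{mix}\ge t_N$.*

*In particular, $s=1$ gives $T_{mix}\ge c\lambda^{-1}N^{2^{k+1}-3}$.*

*Proof.* **The network.** The pairs are $(o_0,D_0)$ and $(o_1,D_1)$. A *connector* is a link of infinite capacity. All other links have capacity $M$.

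A *highway* is a sequence of vertex-disjoint links, with a connector from the head of each to the tail of the next. Let $v$ be a vertex and $D$ a destination.

- *Through access* from $v$ to $D$ consists of a connector from $v$ to the first link and a connector from the last link to $D$.
- *Local access* from $v$ to $D$ consists of connectors from $v$ to every link and from every link to $D$.

Take two highways $A_0,A_1$ of $k+3$ links each. Give $A_i$ through access from $o_i$ to $D_i$, and local access from $o_{1-i}$ to $D_{1-i}$.

Take also highways $H_0,\dots,H_k$ of two links each. For every $j$, with $i=j\bmod2$, add a *gate* of capacity $M$ from $o_i$ to a new vertex $v_j$. Give $H_j$ through access from $v_j$ to $D_i$. If $j\ge1$, give $H_{j-1}$ local access from $v_j$ to $D_i$. The drivers passing $v_j$ form *group $j$*.

On each highway the two kinds of access lead to different destinations, and no link joins two highways. So the routes are exactly the *through routes*, which use a whole highway, and the *local routes*, which use any nonempty segment of one.

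Let $n_i$ be the number of groups of pair $i$, and put
$$d_0=(n_0+1)M-s,\qquad d_1=(n_1+1)M.$$
Spread pair $i$ evenly over the one-link local routes of $A_{1-i}$. Each link of these highways then carries $d_i/(k+3)\le5M/8$. Mixing in a small fraction of the uniform distribution over each $P_w$ gives (S).

**Irreducibility.** Start from any flow in $\Omega$. Let every local driver on $A_0$ and $A_1$ shorten her segment to one link. Then, for $j=k,\dots,1$, move all of group $j$ to its through route. This is possible because the group has at most $M$ members and nobody else uses $H_j$ at that moment.

Suppose that all links of $A_0$ and $A_1$ are now full. Together these highways carry at least $2M$ drivers. So pair 0 has at least $M$ drivers there, or pair 1 has more than $M$. In either case that pair has a group with fewer than $M$ members, and one of these drivers can move to its through route. Thus we may assume that some $A_i$ has a free place.

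If $A_{1-i}$ has a through driver, she takes this place as a one-link local driver and leaves a free place on $A_{1-i}$. If it has none, then $A_{1-i}$ already has a free place, because $d_i<(k+3)M$. Alternating between the two highways, we remove all their through drivers.

After that, all remaining drivers can move to one-link local routes on $A_0$ and $A_1$. Any two flows of this last kind communicate: move drivers from links with a surplus to links with a deficit. Every move can be reversed, so the chain is irreducible.

**The trap.** Let $S\subset\Omega$ be the set of flows with:

- $M$ through drivers on each of $A_0$ and $A_1$;
- $M-s$ drivers in group 0;
- $M$ drivers in each other group.

It contains the flow with no local drivers, so it is nonempty.

In $S$ the highways $A_0,A_1$ and the gates of groups $1,\dots,k$ are full. A through driver on $A_i$ has no other route on that highway. So the process can leave $S$ only when a driver of pair 0 joins group 0. Such a driver holds no link of $H_0$. Hence an exit is possible only from the set $\partial S\subset S$ where both links of $H_0$ have a free place.

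Let $y_j$ be the number of local drivers in group $j$. In $S$ the through drivers leave $s$ places on each link of $H_0$, and $y_j$ places on each link of $H_j$ for $j\ge1$. Thus $y_1\le2s$ and $y_{j+1}\le2y_j$, so
$$y_j\le2^ks\le M/4.\tag{10}$$

For $x\in\partial S$ define $\hat x$ as follows. For each $j=1,\dots,k$, transfer $2^j$ through drivers of group $j$ to one-link local routes, $2^{j-1}$ to each link of $H_{j-1}$. The load of each link of $H_0$ grows by one. The loads of $H_1,\dots,H_{k-1}$ and of the gates do not change, and the loads of $H_k$ decrease. So $\hat x\in S$. The map $x\mapsto\hat x$ is a translation, hence injective.

The number of transferred drivers is $2+4+\dots+2^k=\kappa$. By (10), each leaves a route with at least $M/2$ drivers and joins a route that ends with at most $2^ks$. So (2) gives $\pi(\hat x)\ge c(N/s)^\kappa\pi(x)$, and therefore
$$\pi(\partial S)\le C(s/N)^\kappa\,\pi(S).\tag{11}$$

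The total jump rate is at most $\lambda N$. So the stationary process makes on average at most $\lambda Nt\,\pi(\partial S)$ exits from $S$ by time $t$. Conditioned on starting in $S$, it leaves by time $t$ with probability at most $C\lambda Nt(s/N)^\kappa$. The same bound holds for at least one initial flow in $S$, and it is at most $1/4$ at $t=t_N$ if $c$ is small.

In $S$ the local routes on $A_0$ are empty. By (1), $\|x/N-x^*\|\ge c$ there. This proves assertion 2.

By strong convexity, $\Lambda\ge\Lambda(x^*)+c_2$ on $S/N$ for a constant $c_2>0$. Rounding $(1-\theta)Nx^*+\theta x^\circ$, with a small fixed $\theta$, gives $z\in\Omega$ with $\Lambda(z/N)\le\Lambda(x^*)+c_2/2$. Stirling's formula now yields $\pi(S)\le N^Ce^{-c_2N/2}\le1/4$. This proves assertion 3. ∎

Three features of the example are worth noting.

First, the equilibrium may be uncongested. Give the connectors time zero and all other links one time $\theta\gg\gamma$. Unconstrained logit choice then puts almost all drivers evenly on the one-link local routes of $A_0$ and $A_1$. Every link of capacity $M$ carries at most $2M/3$, so this flow is the equilibrium.

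Second, the effect does not depend on the rounding of the data. For any fixed $\alpha\in(0,1)$ and $s\le N^{1-\alpha}$, the bound is at least $c\lambda^{-1}N^{\alpha\kappa-1}$.

Third, (11) bounds the Cheeger constant of the chain observed at revision times by $C(s/N)^\kappa$, to be compared with $N^{-1/2}$ in [1]. The lower bound applies to every Markov dynamic on $\Omega$ that moves one driver at a time, has total rate at most $\lambda N$ and preserves $\pi$.

## 4 The two-stage model

Now let drivers choose their OD pair as well. Assume that no vertex is both an origin and a destination. As in [1], join a fictive origin to every origin $i$ by a link of cost $\lambda_i^O$. Join every destination $j$ to a fictive destination by a link of cost $-\lambda_j^D$. The new links have infinite capacity, and the multipliers $\lambda^O,\lambda^D$ are given. The resulting network $\tilde G$ has one OD pair. A route in it is a pair $w=(i,j)$ together with a route of $P_w$.

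With $d_w=\sum_{p\in P_w}x_p$ we have
$$\sum_px_p\ln x_p=\sum_wd_w\ln d_w+\sum_w\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w}.$$
So the equilibrium of $\tilde G$ combines the entropy model of the OD matrix with stochastic assignment, at the same noise $\gamma$. This is the logit version of the two-stage model; in [1] the route stage uses best response.

Each driver has two clocks. At rate $\lambda_{\rm Wil}$ she makes a logit choice among all available routes of $\tilde G$. At rate $\lambda_{\rm Beck}$ she makes a logit choice among the available routes of her current pair.

**Theorem 4.1.** *If $\tilde G$ satisfies (S), then the conclusions of Theorem 2.1 hold for this process with $\lambda=\lambda_{\rm Wil}>0$, for any number of origins and uniformly in $\lambda_{\rm Beck}\ge0$.*

*Proof.* Both kinds of revision are reversible for the measure (2) of $\tilde G$, so their Dirichlet forms add. The first kind alone satisfies (3) with constant $C/\lambda_{\rm Wil}$, since the signs of the costs were not used. Hence so does the sum. Apply (F1) and Step 6. ∎

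Thus the assumption $\lambda_{\rm Beck}\gg\lambda_{\rm Wil}$ of [1] is not needed in this version. On the network of Theorem 3.1 the route stage alone can take time at least $cN^{\kappa-1}/\lambda_{\rm Beck}$. The two stages together take $O(\ln N/\lambda_{\rm Wil})$.

## 5 Best response and Braess's graph

Under best response a revising driver takes a cheapest available route, and keeps her own in case of a tie. The equilibrium $x^*$ now minimises $\sum_pT_pu_p$ over $K/N$. The experiments in [1] show logarithmic convergence on Braess's graph. With hard capacities and two cross flows the time becomes linear.

**Theorem 5.1.** *There is a fixed network with one OD pair such that, for every $N=3M$, there are capacities satisfying (S) with a fixed margin and an initial flow with the following properties. Best response reaches the unique equilibrium almost surely. With probability at least $1-e^{-cN}$,*
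$$\|x(t)/N-x^*\|\ge1/6\qquad\text{for all }t\le N/(12\lambda).$$
*On every network, best response stops (not necessarily at the equilibrium) in expected time at most $|P|N/\lambda$.*

*Proof.* Take vertex-disjoint links $e_1,e_2,e_3$ of capacity $M$ and $e_4$ of capacity $M+1$. Three gates leave the origin and three enter the destination, each of capacity $M$. Add connectors to form the following routes between the $i$-th entrance gate and the $i$-th exit gate. The first row is Braess's graph.

| Gates | Initial route | Intermediate route | Final route |
|---|---|---|---|
| 1 | $(e_1,e_2)$, cost 3 | $(e_1,e_4)$, cost $5/2$ | $(e_3,e_4)$, cost 0 |
| 2 | $(e_3)$, cost 2 | none | $(e_2)$, cost 0 |
| 3 | $(e_4)$, cost 2 | none | $(e_1)$, cost 0 |

To get these costs, give time 0 to all links of the final routes, time $3/2$ to the connector from $e_1$ to $e_4$, and time 1 to the other connectors. The only further route between matching gates is $(e_1,e_4)$ between the third ones, and it costs $5/2$. Finally, add a direct link from the origin to the destination, of infinite capacity and cost 4. It ensures (S).

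The final routes are internally disjoint, so they are the only routes of cost zero. The unique equilibrium puts $M$ drivers on each of them.

Start with $M$ drivers on each initial route. Nobody ever chooses the direct link. So all gates stay full and every driver keeps her gates. The links $e_1,\dots,e_4$ have one free place in total, initially on $e_4$. Only one kind of improving move is possible at each moment.

1. If the place is on $e_4$, a driver of row 1 takes the intermediate route and frees $e_2$.
2. If it is on $e_2$, a driver of row 2 takes her final route and frees $e_3$.
3. If it is on $e_3$, the driver on the intermediate route takes her final route and frees $e_1$. Drivers on $(e_1,e_2)$ cannot do this, because $e_4$ is full.
4. If it is on $e_1$, a driver of row 3 takes her final route and frees $e_4$.

After $M$ rounds the equilibrium is reached. The third move of each round waits for the clock of one particular driver. So the number of drivers on $(e_3,e_4)$ is dominated by a Poisson process of rate $\lambda$. At time $N/(12\lambda)$ it is at most $N/6$ with probability at least $1-e^{-cN}$, whereas its equilibrium value is $N/3$.

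For the upper bound, route costs are constant, so each driver moves fewer than $|P|$ times. While some driver can move, the expected wait for the next move is at most $1/\lambda$. ∎

## 6 Conclusion

In the stable dynamics model with a capacity reserve, the logarithmic law proposed in [1] holds for logit choice with one origin and for the logit two-stage model. It extends neither to two origins nor to best response. The constants in our upper bounds depend on the network, the noise and the reserve. The lower bounds concern specially chosen initial flows, and we do not know whether the exponent in Theorem 3.1 has the largest possible growth among irreducible examples.
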